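# The Cost of an Unknown Number of States in the Multi-Armed Bandit Problem with Markovian Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider rested bandits whose arms are finite reversible Markov chains with rewards in $[0,1]$ and arbitrary initial states. The player knows a lower bound $\epsilon$ on the eigenvalue gaps, but not the number of states $N$. Sample mean index policies have regret at most $A\ln n+C$ at every time $n$, and we ask how $C$ must depend on $N$. We show that if a policy sees only rewards and has logarithmic regret, then in the worst case $A$ or $C$ is exponential in $N$. For each exploration constant above $(2-\epsilon)/(2\epsilon)$, we determine the optimal base of the exponential among such policies with UCB's logarithmic term, and show that UCB attains it. We then give an index policy that sees the states and averages rewards over closed loops of the trajectory. It keeps the logarithmic term of UCB, and for fixed mean rewards it plays a suboptimal $N$-state arm only $N/\epsilon+O(\sqrt N)$ further times in expectation. This falls to $O(\sqrt N)$ if that arm starts in stationarity. The constant $1/\epsilon$ and the order $\sqrt N$ are optimal among policies whose regret, from every initial state, is polynomial in $N$ and subpolynomial in $n$.

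## I. Introduction

In this paper we study the time-independent term in logarithmic regret bounds for rested Markovian bandits. We determine how this term grows with the number of states when that number is unknown to the player. The answer depends on whether the policy uses the states or only the rewards.

In a bandit problem a player repeatedly picks one of $K$ arms. The loss relative to the arm with the best mean is called the regret. Lai and Robbins [2] found its optimal asymptotic growth for iid rewards, and Anantharam et al. [3] did so for one-parameter families of Markov chains. For iid rewards, Auer et al. [4] showed that the UCB policy satisfies a logarithmic bound at every finite time.

Tekin and Liu [1] extended this last result to reversible Markov arms with unknown state spaces. With at most $N$ states per arm, they require an exploration constant $L\ge 90N^2r_{\max}^2/\epsilon$. Their additive term contains $1/\pi_{\min}$, the inverse of the smallest stationary probability. At a fixed gap $\epsilon$ this can be exponential in $N$ or larger.

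Later work changed the form of this dependence. The Hoeffding inequalities of León and Perron [5] and Fan et al. [6] remove $N$ from the condition on $L$, but a nonstationary start then costs a power of $1/\pi_{\min}$. Moulos [7] assumes stationary starts and a known bound on hitting times. Hira et al. [8] study players who see only rewards. They prove a superlogarithmic lower bound for rarely switching policies without prior knowledge, and a logarithmic upper bound when the span of the bias function has a known bound. For Markov decision processes, Zamir et al. [9] show that not knowing this span makes the lower-order regret term quadratic rather than linear in it. We know of no earlier bound that is logarithmic in $n$ and polynomial in $N$ for a player who knows only $\epsilon$.

Our model is that of [1], except that the player has no bound on $N$. The conclusion of [1] is that sample mean policies lose nothing in the order of the regret in $n$. We show that they lose exponentially in $N$, and that another policy avoids the loss. For reversible arms with rewards in $[0,1]$ and gap at least $\epsilon$, and with $L_0=(2-\epsilon)/(2\epsilon)$, our results are the following.

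1. Let $L>L_0$. Suppose a policy sees only rewards and matches the logarithmic term of UCB on constant arms. Then its worst-case additive term, against a competing arm of mean $b$, is at least $(\kappa-o(1))^N$, where
$$\kappa=\frac{\epsilon e^{b^2/L}}{1-(1-\epsilon)e^{b^2/L}} .$$
UCB attains this base. For monotone sample mean index policies, an exponential lower bound holds even when the reward identifies the state (Theorems 1 and 2).
2. A policy that sees the states keeps the logarithmic term. It reduces the additive number of plays of an $N$-state arm to $N/\epsilon+O(\sqrt N)$, or to $O(\sqrt N)$ from a stationary start (Theorem 3).
3. Both additive terms are optimal, the first with its constant, among policies whose regret is always polynomial in $N$ and subpolynomial in $n$ (Theorem 4).

Several ingredients come from earlier work. Large regret caused by a poor start of the best arm is studied in [10], and arms shaped like a long path appear in [8]. Averaging between visits to one fixed state is the idea of the regenerative cycle algorithm [11]. Our policy uses all states at once, which removes the wait for a rare state. Lemma 5 follows the loop-erasure method of [12]. Birthday arguments for unknown chains appear in [13]. The counting of suboptimal plays follows [15, Ch. 8].

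Section II gives the model and preliminary lemmas. Section III treats policies that see only rewards, and Section IV treats policies that see states. Section V discusses the results, Section VI gives a numerical example, and Section VII concludes.

## II. Problem Formulation and Preliminaries

Fix $\epsilon\in(0,1)$. There are $K$ independent arms. Arm $i$ is an irreducible reversible Markov chain on $N^i$ states, labelled by integers. It has transition matrix $P^i$, stationary distribution $\pi^i$, rewards $r^i(x)\in[0,1]$, and an arbitrary initial distribution. All eigenvalues of $P^i$ other than $1$ are at most $1-\epsilon$. An arm with one state is called *constant*. All our examples are aperiodic, and adding a constant makes their rewards positive, as in [1].

An arm moves only when played. Its $s$th play finds it in state $X^i_{s-1}$ and pays $r^i(X^i_{s-1})$. Let $\bar r^i(s)$ be the average of its first $s$ rewards and $\mu^i$ its stationary mean. The superscript $*$ marks a fixed best arm, and $\Delta^i=\mu^*-\mu^i$. Let $T^i(n)$ count the plays of arm $i$ up to time $n$. The regret $R(n)$ is $n\mu^*$ minus the expected total reward up to time $n$.

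Policies may be randomized and may depend on $\epsilon$ and $K$. A general policy sees the state and reward at each play. A *reward based* policy sees only the reward. A *sample mean index policy* plays each arm once, and then at time $t$ plays an arm maximizing $g(\bar r^i(s),s,t)$, where $s=T^i(t-1)$. We require $g$ to be nondecreasing in its first argument, with ties broken in a fixed order. UCB is the case
$$g(\bar r,s,t)=\bar r+\sqrt{L\ln t/s}.$$

When discussing a single arm we drop the superscript. We write $E_x$ and $E_\pi$ for the start at $x$ and the stationary start, $H_A=\min\{t\ge0:X_t\in A\}$ for hitting times, and $\theta_t$ for the time shift.

**Lemma 1** (León and Perron [5]). For all $s\ge1$, $y>0$ and either sign,
$$P_\pi\big(\pm(\bar r(s)-\mu)\ge y\big)\le e^{-sy^2/L_0}.$$

The next facts are standard; see [14].

**Lemma 2.** (a) Let $A\neq\emptyset$, and let $Q$ be the restriction of $P$ to the complement of $A$. The norm of $Q$ on $\ell^2(\pi)$ is at most $1-\epsilon\pi(A)$, and $E_\pi H_A\le 1/(\epsilon\pi(A))$. If $\pi(A)\ge1/2$, then
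$$E_xH_A\le d(x):=\frac{3+\ln(1/\pi_x)}{\epsilon}.$$

(b) Let $\sigma$ be the hitting time of an independent target drawn from $\pi$. Then $X_\sigma\sim\pi$ and $E_x\sigma\le(N-1)/\epsilon$ for every $x$.

*Proof.* If $f$ vanishes on $A$, then by Cauchy–Schwarz
$$\langle f,Pf\rangle_\pi\le(1-\epsilon)\|f\|_\pi^2+\epsilon\,\pi(f)^2\le(1-\epsilon\pi(A))\|f\|_\pi^2 .$$
The matrix $Q$ is self-adjoint with nonnegative entries, so its norm is its largest eigenvalue. This proves the norm bound. Consequently
$$P_\pi(H_A>t)\le(1-\epsilon\pi(A))^t,\qquad P_x(H_A>t)\le\min\{1,\pi_x^{-1/2}e^{-\epsilon\pi(A)t}\}.$$
Summing over $t\ge0$ proves (a). Part (b) follows from the random target identity $E_x\sigma=\sum_{j=2}^N(1-\lambda_j)^{-1}$, where $\lambda_2,\dots,\lambda_N$ are the eigenvalues other than $1$ [14]. ∎

We can now make the constant in Lemma 2 of [1] explicit.

**Lemma 3.** For every policy,
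$$\Big|R(n)-\sum_i\Delta^iE\,T^i(n)\Big|\le\sum_i\frac{N^i-1}{\epsilon}.$$

*Proof.* For one arm, solve $h-Ph=r-\mu$ with $\pi(h)=0$. Then $h(X_s)+\sum_{t<s}(r(X_t)-\mu)$ is a martingale with bounded increments. Stopping at $\sigma$ gives
$$h(x)=E_x\sum_{t<\sigma}(r(X_t)-\mu).$$
Hence $h$ takes values in an interval of length $(N-1)/\epsilon$.

The number $T$ of plays of this arm up to time $n$ is a bounded stopping time, once the other arms and the policy's randomization are added to the filtration. Stopping at $T$ gives $|E\sum_{t<T}(r(X_t)-\mu)|\le(N-1)/\epsilon$. Sum over the arms. ∎

The last lemma will bound the time for which the best arm's index can be too low.

**Lemma 4.** Let $L>L_0$ and $\delta>0$. Suppose $P(Y_s\ge y)\le e^{-sy^2/L_0}$ for all $s\ge1$ and $y>0$. Then $W=\sup_s\exp(s(Y_s-\delta)_+^2/L)$ satisfies
$$EW\le B:=1+\frac{L_0^2}{\delta^2(L-L_0)}.$$

*Proof.* For $w\ge1$,
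$$P(W>w)\le\sum_{s\ge1}P\Big(Y_s\ge\delta+\sqrt{L\ln w/s}\Big)\le w^{-L/L_0}\sum_{s\ge1}e^{-s\delta^2/L_0}\le\frac{L_0}{\delta^2}w^{-L/L_0}.$$
Integrate over $w\ge1$. ∎

## III. Reward Based Policies and Their Regret Analysis

For $0<p<1$ and $0\le\beta<-\ln(1-p)$, let
$$\kappa_p(\beta)=\frac{pe^\beta}{1-(1-p)e^\beta}=\Big(1-\frac{1-e^{-\beta}}{p}\Big)^{-1}. \tag{1}$$
This is the moment generating function of a geometric variable on $\{1,2,\dots\}$ with parameter $p$. Since $1/L_0\le-\ln(1-\epsilon)$, the number $\kappa_\epsilon(u^2/L)$ is defined whenever $L>L_0$ and $u\in[0,1]$.

Our examples use the *$(p,q)$-path*, where $0<q<p$ and $p+q<1$. This chain on $\{1,\dots,N\}$ starts at $1$. It moves up with probability $p$ and down with probability $q$, and it stays put otherwise or if the move is impossible. It is reversible, with $\pi_j\propto(p/q)^j$ and $\pi_N\ge1-q/p$.

On the differences $f(j+1)-f(j)$, its transition matrix acts as a tridiagonal matrix with constant diagonals $q$, $1-p-q$, $p$. That matrix is similar to a symmetric one with off-diagonal entries $\sqrt{pq}$. So the eigenvalue gap is at least $(\sqrt p-\sqrt q)^2$ for every $N$.

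**Theorem 1.** Let $L>L_0$ and $0\le a<b<b+\Delta<1$. Let $E_0$ refer to the instance with two constant arms, paying $a$ and $b$ respectively. Suppose a reward based policy satisfies
$$\limsup_{n\to\infty}\frac{E_0T^1(n)}{\ln n}\le\frac{L}{(b-a)^2}.$$
Let $1<\kappa'<\kappa_\epsilon((b-a)^2/L)$. There is a constant $c$ such that, for all large $N$, arm 1 can be replaced by an $N$-state arm of mean $b+\Delta$ for which
$$R(n)\ge(\kappa')^N\qquad\text{for all } n\ge e^{cN}.$$
If the policy is a sample mean index policy and $a>0$, the $N$ rewards can be taken distinct.

In particular, taking $n=\lceil e^{cN}\rceil$, any bound $R(n)\le A\ln n+C$ valid for all $n$ on this instance has $\max(A,C)\ge(\kappa')^N/(cN+2)$.

*Proof.* Choose $0<\beta<\beta'<(b-a)^2/L$ with $\kappa_\epsilon(\beta)>\kappa'$. Choose $p>\epsilon$ so close to $\epsilon$ that, with $q=(\sqrt p-\sqrt\epsilon)^2$,
$$\kappa_p(\beta)>\kappa',\qquad p+q<1,\qquad 1-q/p\ge b+\Delta .$$
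Let arm 1 be the $(p,q)$-path, which has gap at least $\epsilon$. Give reward $a$ to states $1,\dots,N-1$, and choose $r(N)\in[b+\Delta,1]$ to make the mean $b+\Delta$.

Run the policy on the constant instance and on the new one with the same randomization. Suppose the first run has $T^1(n)\le m$ and the path has $H_N\ge m$. Then the two runs agree up to time $n$. These two events are independent, so by Markov's inequality, for $n\ge m$,
$$E\,T^2(n)\ge(n-m)\Big(1-\frac{E_0T^1(n)}{m}\Big)P(H_N\ge m). \tag{2}$$

Reaching $N$ takes at least $N-1$ upward steps. Thus $H_N$ stochastically dominates a sum $\tau$ of $N-1$ independent geometric variables with parameter $p$. Put $n_m=\lceil e^{\beta m}\rceil$. For large $m$ the hypothesis gives $E_0T^1(n_m)\le\beta m/\beta'$, and hence
$$E\,T^2(n_m)\ge\tfrac12(1-\beta/\beta')\,e^{\beta m}P(\tau=m).$$

The weights $e^{\beta m}P(\tau=m)/\kappa_p(\beta)^{N-1}$ form the law of a sum of $N-1$ independent geometric variables with parameter $\tilde p=1-(1-p)e^\beta$. At least half of this law lies on $N-1\le m\le2N/\tilde p$. Some $m$ in that range therefore has weight at least $\tilde p/(4N)$. Since $T^2$ is nondecreasing, for large $N$ and all $n\ge e^{2\beta N/\tilde p}$,
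$$E\,T^2(n)\ge\frac{(1-\beta/\beta')\tilde p}{8N}\,\kappa_p(\beta)^{N-1}.$$
Lemma 3 gives $R(n)\ge\Delta E\,T^2(n)-N/\epsilon$, which proves the first claim.

For the last claim, give states $1,\dots,N-1$ distinct rewards in $[0,a]$ and choose $r(N)$ as before. Work on the same two events. Whenever the two runs have equal play counts before time $n$, arm 2 has the same index in both, and the index of arm 1 is no larger in the new run. By induction, the new run never gets ahead in plays of arm 1 up to time $n$. So (2) still holds. ∎

To show that the base in Theorem 1 is exact, we first show that no arm can delay the player for longer than a path does.

**Lemma 5.** If $\epsilon\pi(A)\ge p>0$ and $0\le\beta<-\ln(1-p)$, then $E_xe^{\beta H_A}\le\kappa_p(\beta)^N$ for every $x$.

*Proof.* Write $z=e^\beta$ and $\kappa=\kappa_p(\beta)\ge1$. The case $x\in A$ is trivial. For $x\in D\subseteq A^c$ let
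$$\phi_D(x,z)=E_x\big[z^{H_A};\ X_t\in D\text{ for all }t<H_A\big].$$
We prove $\phi_D(x,z)\le\kappa^{|D|}\phi_D(x,1)$ by induction on $|D|$. The case $D=A^c$ gives the lemma.

Let $F$ be the generating function of the first return to $x$ without leaving $D$. Splitting at the last visit to $x$ gives
$$\phi_D(x,z)=\frac{z}{1-F(z)}\Big(P(x,A)+\sum_{y\in D\setminus\{x\}}P(x,y)\,\phi_{D\setminus\{x\}}(y,z)\Big). \tag{3}$$
By Lemma 2(a),
$$\sum_jF(w)^j\le\sum_tw^tQ^t(x,x)<\infty\qquad\text{for }0\le w<1/(1-p).$$
Hence $F(1/(1-p))\le1$. Convexity of $F$ on $[1,1/(1-p)]$ now gives
$$1-F(z)\ge\frac{1-(1-p)z}{p}\,\big(1-F(1)\big).$$
So the first factor in (3) is at most $\kappa$ times its value at $z=1$. By induction, the second is at most $\kappa^{|D|-1}$ times its value at $z=1$. ∎

For $u\ge0$ define
$$W_u=\sup_{s\ge1}\exp\big(s(u-\bar r(s))_+^2/L\big).$$
At every time $t>W_u$, the arm's UCB index exceeds $u$.

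**Lemma 6.** Let $L>L_0$, $\delta>0$ and $0\le u\le\mu-\delta$. Then for every $x$,
$$E_xW_u\le\frac{BLe^{1/L}}{\delta^2}\;\kappa_\epsilon\big((u+\delta)^2/L\big)^N.$$

*Proof.* Lemmas 1 and 4 give $E_\pi W_u\le B$. Put $\eta=e^{-1/L}\delta^2/L<1$ and $A=\{y:E_yW_u\le B/\eta\}$. By Markov's inequality, $\pi(A)\ge1-\eta$.

The function $y\mapsto(u-y)_+^2$ is convex and at most $u^2$ on $[0,1]$. Splitting each sample mean at $H_A$ therefore gives
$$W_u\le e^{H_Au^2/L}\,(W_u\circ\theta_{H_A}).$$
By the strong Markov property, $E_xW_u\le(B/\eta)\,E_xe^{H_Au^2/L}$.

Since $u+\delta\le1$, we have $e^{-u^2/L}-e^{-(u+\delta)^2/L}\ge\eta$. Therefore
$$1-e^{-u^2/L}\le(1-\eta)\big(1-e^{-(u+\delta)^2/L}\big).$$
By (1), $\kappa_{\epsilon(1-\eta)}(u^2/L)$ is defined and is at most $\kappa_\epsilon((u+\delta)^2/L)$. Apply Lemma 5 with $p=\epsilon(1-\eta)$. ∎

**Theorem 2.** Let $L>L_0$ and $0<\delta\le\Delta^i/3$. Under UCB, for all $n$,
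$$E\,T^i(n)\le\frac{L\ln n}{(\Delta^i-2\delta)^2}+CN^i+C\,\kappa_\epsilon\big((\mu^i+3\delta)^2/L\big)^{N^*},$$
where $C$ depends only on $\epsilon$, $L$ and $\delta$.

*Proof.* Let $W'\le W''$ be the variables $W_u$ of the best arm for $u=\mu^i+2\delta$ and $u=\mu^*-\delta$. Let $J$ be the number of $s$ with $\bar r^i(s)>\mu^i+\delta$.

Suppose arm $i$ is played at a time $t\le n$, after $s\ge1$ earlier plays with $\bar r^i(s)\le\mu^i+\delta$.

- If $W'<t\le W''$, its index exceeds $\mu^i+2\delta$, so $s\le L\ln W''/\delta^2$.
- If $t>W''$, its index exceeds $\mu^*-\delta$, so $s\le L\ln n/(\Delta^i-2\delta)^2$.

Each $s$ accounts for at most one play. Thus
$$T^i(n)\le1+J+W'+\frac{L\ln W''}{\delta^2}+\frac{L\ln n}{(\Delta^i-2\delta)^2}.$$
Lemma 6 bounds $EW'$ by the exponential term of the theorem. With Jensen's inequality it also gives $E\ln W''\le CN^*$. This is absorbed in the exponential term, whose base is at least $\kappa_\epsilon(9\delta^2/L)>1$.

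Finally, let $\tilde W$ be the variable $W_u$ for arm $i$ with rewards $1-r^i$ and $u=1-\mu^i-\delta/2$. Every $s$ counted by $J$ satisfies $s\delta^2/(4L)\le\ln\tilde W$. Lemma 6 with $\delta/2$ and Jensen's inequality give $EJ\le CN^i$. ∎

By Theorem 2, UCB satisfies the hypothesis of Theorem 1. Taking $a=0$ and $b=\mu^i$ there, and letting $\delta\to0$ here, the two bases coincide.

## IV. A Loop Index Policy and Its Regret Analysis

Now suppose the states are observed. For each arm, let $x_1,x_2,\dots$ be its states in order of first appearance. The *loop* of $x_k$ is the part of that arm's trajectory from the first visit to $x_k$ up to, but excluding, the latest observed visit. Let $\ell_k$ be its length and $\bar r_k$ its average reward.

These quantities are updated recursively. For each observed state it suffices to store the arm's play count and cumulative reward at the first and latest visits.

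> **Loop-UCB**
>
> At each time $t=1,2,\dots$:
>
> 1. For each arm $i$ compute
> $$g^i_t=\min_{k:\ \ell^i_k>0}\Big\{\bar r^i_k+\sqrt{L\ln(k^2t)/\ell^i_k}\Big\},$$
> with $g^i_t=+\infty$ if no state of arm $i$ has been seen twice.
> 2. Play an arm with the largest index.
> 3. Update the loop of the observed state.

The policy rests on the fact that a loop obeys the stationary tail bound, however rare its base point is.

**Lemma 7.** For every state $x$, all $s\ge1$, $y>0$ and either sign,
$$P_x\big(X_s=x,\ \pm(\bar r(s)-\mu)\ge y\big)\le e^{-sy^2/L_0}.$$

*Proof.* Call this probability $\rho$. The stationary chain starts at $x$ and makes $j$ such loops in a row with probability $\pi_x\rho^j$. By Lemma 1, $\pi_x\rho^j\le e^{-jsy^2/L_0}$. Take $j$th roots and let $j\to\infty$. ∎

We also need a long loop to close soon. Fix an integer $m\ge1$. Call $t$ a *closing time* if the state $X_t$ was first visited at or before time $t-m$. Let $V$ be the first closing time.

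**Lemma 8.** We have $E_\pi V\le m+62\sqrt N/\epsilon$, and $E_xV\le m+(N+62\sqrt N)/\epsilon$ for every $x$.

*Proof.* Call a stopping time $U$ *monotone* if $U\le t+U\circ\theta_t$ for all $t$. Hitting times and $V$ are monotone. Taking $t=\sigma$ from Lemma 2(b) shows that the second claim follows from the first.

For monotone $U$ with finite mean, the set $G=\{y:E_yU\le2E_\pi U\}$ has $\pi(G)\ge1/2$. Taking $t=H_G$ and using Lemma 2(a) gives
$$E_xU\le2E_\pi U+d(x). \tag{4}$$

*Step 1: collecting states.* Call $x$ *heavy* if $\pi_x\ge1/(12N)$. The other states have total mass at most $1/12$. Let $A_t$ be the set of heavy states visited by time $t$, and put
$$U=\min\{t:\pi(A_t)\ge1/(12\sqrt N)\}.$$
This time is monotone and has finite mean, and $X_U$ is heavy.

Let $t_0=\lceil12\sqrt N/\epsilon\rceil$. Every $\lambda\in[-1,1-\epsilon]$ has $\sum_{j<t_0}\lambda^j\le1/\epsilon$. So for heavy $x$ the spectral decomposition gives
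$$\sum_{j<t_0}P^j(x,x)\le t_0\pi_x+1/\epsilon\le\pi_x(t_0+12N/\epsilon).$$
Count the times before $\min(U,t_0)$ according to the state occupied. Use stationarity for the states that are not heavy, and the strong Markov property at $H_x$ for heavy $x$. This gives
$$E_\pi\min(U,t_0)\le\frac{t_0}{12}+\Big(t_0+\frac{12N}{\epsilon}\Big)E_\pi\sum_{x\text{ heavy}}\pi_x\mathbf 1\{H_x<U\}.$$
By the definition of $U$, the last sum is below $1/(12\sqrt N)$. The right side is therefore at most $t_0/4$, and $P_\pi(U>t_0)\le1/4$.

Restart at time $t_0$ and use (4):
$$E_\pi U\le t_0+\tfrac12E_\pi U+\pi(d).$$
Here $t_0\le13\sqrt N/\epsilon$ and $\pi(d)\le(3+\ln N)/\epsilon\le3\sqrt N/\epsilon$. Hence $E_\pi U\le32\sqrt N/\epsilon$.

*Step 2: closing the loop.* Any visit to $A_U$ at or after time $U+m$ is a closing time. Condition on the trajectory up to time $U+m$, and apply (4) and Lemma 2(a) to the hitting time of $A_U$. We get
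$$E_\pi V\le E_\pi U+m+24\sqrt N/\epsilon+E_\pi d(X_{U+m}).$$
For heavy $x$, reversibility gives
$$E_x[1/\pi_{X_m}]=\sum_yP^m(y,x)/\pi_x\le12N^2 .$$
By Jensen's inequality, $E_\pi d(X_{U+m})\le(3+\ln(12N^2))/\epsilon\le6\sqrt N/\epsilon$. The constants sum to $32+24+6=62$. ∎

**Theorem 3.** Let $L>L_0$ and $0<\delta\le\Delta^i/3$. Under Loop-UCB, for all $n$,
$$E\,T^i(n)\le\frac{L\ln n}{(\Delta^i-2\delta)^2}+\frac{N^i}{\epsilon}+\frac{62\sqrt{N^i}}{\epsilon}+\frac{4L\ln N^i}{\delta^2}+C,$$
where $C$ depends only on $\epsilon$, $L$ and $\delta$. If arm $i$ starts in its stationary distribution, the term $N^i/\epsilon$ can be omitted.

*Proof.* Consider first the best arm. For $k\le N^*$ and $s\ge1$, look at the $s$ steps beginning with the first visit to $x_k$. If they end with a return to $x_k$, let $Y_{k,s}$ be $\mu^*$ minus their average reward. Otherwise let $Y_{k,s}=0$.

The first visit to $x_k$ is a stopping time. By Lemmas 7 and 4, the variable
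$$Z_k=\sup_s\exp\big(s(Y_{k,s}-\delta)_+^2/L\big)$$
has mean at most $B$. If $g^*_t\le\mu^*-\delta$, then $k^2t\le Z_k$ for some $k$. Putting $Z=\sum_kZ_k/k^2$, we have
$$EZ\le2B,\qquad g^*_t>\mu^*-\delta\quad\text{for all }t>Z. \tag{5}$$

Now consider arm $i$. Write $N=N^i$ and take
$$m=\Big\lfloor\frac{L\ln n}{(\Delta^i-2\delta)^2}+\frac{4L\ln N}{\delta^2}\Big\rfloor+1.$$
Call a closing time *bad* if the loop that it closes has average reward above $\mu^i+\delta$.

Suppose the latest observed closing time exists and is not bad. It is still the latest visit to its state, since any later visit would also be a closing time. At any time up to $n$, the index of arm $i$ is then at most
$$\mu^i+\delta+\sqrt{L\ln(N^2n)/m}\le\mu^*-\delta .$$
By (5), after time $Z$ the arm is played only before its first closing time has been seen, or between a bad closing time and the next closing time. The next closing time after $t$ is at most $t+V\circ\theta_t$. Hence
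$$T^i(n)\le Z+1+V+\sum_{t\text{ bad}}V\circ\theta_t. \tag{6}$$

By Lemma 7 and the inequality $m\ge4L_0\ln N/\delta^2$, the expected number of bad closing times is at most
$$N\sum_{s\ge m}e^{-s\delta^2/L_0}\le\Big(1+\frac{L_0}{\delta^2}\Big)\frac{e^{-m\delta^2/(2L_0)}}{N}.$$
By the Markov property and Lemma 8, each contributes at most $m+63N/\epsilon$ in expectation. The sum in (6) therefore has mean at most
$$(1+L_0/\delta^2)(2L_0/\delta^2+63/\epsilon).$$
Bound $EZ$ by (5) and $EV$ by the appropriate case of Lemma 8. ∎

By Lemma 3, the additive term in the regret of Loop-UCB is linear in the total number of states.

For the converse we use a finite-time version of the uniformly good policies of [2], [3]. Call a policy *polynomially good* if for all $\gamma,\Delta>0$ there is $c$ such that
$$R(n)\le cN^cn^\gamma$$
for all $n$ and $N$, on every two-armed instance with at most $N$ states per arm and means at least $\Delta$ apart. Loop-UCB with $L>L_0$ is polynomially good.

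By Lemma 3, for such a policy and all $\gamma,\Delta>0$ there is $c\ge2$ such that, on these instances,
$$E[\text{plays of the worse arm up to time }n]\le n^\gamma\qquad\text{if }N\ge2\text{ and }n\ge N^c. \tag{7}$$

**Theorem 4.** Consider any polynomially good policy.

(a) For every $\eta>0$ and all sufficiently small $\Delta>0$, there is $c$ with the following property. For all large $N$, some two-armed instance with $N^1=N$ and $\Delta^1=\Delta$ has
$$E\,T^1(n)\ge(1-\eta)\Big(\frac{L_0\ln n}{\Delta^2}+\frac N\epsilon\Big)\qquad\text{for all }n\ge N^c.$$

(b) There is $c$ such that, for all large $N$, some two-armed instance with stationary starts, $N^1=N$ and $\Delta^1=1/2$ has
$$E\,T^1(n)\ge\frac{\sqrt N}{5\epsilon}\qquad\text{for all }n\ge N^c.$$

*Proof.* (a) Fix $p\in(\epsilon,1)$ and $\xi\in(0,1)$. For $v\in(0,1)$, let $P_v$ be the $(p,q)$-path with its last edge changed to
$$P_v(N-1,N)=pv,\qquad P_v(N,N-1)=p(1-v),$$
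and with the holding probabilities adjusted. State $N$ pays $1$ and the others pay $0$. At $q=0$ the matrix is block triangular, and its eigenvalues are $1$ (simple) and $1-p$. So for small $q>0$ it is a reversible chain with gap at least $\epsilon$, and its mean tends to $v$ as $q\to0$.

In the first instance, arm 1 is $P_{1/2}$ and arm 2 is constant and better by $\Delta$. In the second, arm 1 is changed to $P_v$ with $v=1/2+(1+\xi)\Delta$. For small $q$, arm 1 is then better by at least $\xi\Delta/2$. Apply (7) to both instances with $\gamma=\xi$.

Split $T^1(n)=T'+T''$, where $T'$ counts the plays that show state $N-1$ or $N$. We bound both parts in the first instance.

The two transition matrices differ only in their last two rows. Let $I$ be the larger of the two Kullback–Leibler divergences between corresponding rows. As $q\to0$, these tend to the divergences between Bernoulli laws with means $p/2$ and $p/2\pm p(1+\xi)\Delta$. For small $\Delta$ and then small $q$, it follows that
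$$I\le(1+\xi)^3\,\frac{2p}{2-p}\,\Delta^2 .$$
By the chain rule, the divergence between the laws of the two histories is at most $I\cdot ET'$.

The Bretagnolle–Huber inequality [15, Thm. 14.2] states that $P(\mathcal E)+P'(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ for any event $\mathcal E$. For $\mathcal E=\{T^1(n)>n/2\}$, the left side is at most $4n^{\xi-1}$ by (7). Thus
$$ET'\ge\frac{(1-\xi)\ln n-\ln8}{I}.$$

Next let $m=\lfloor(1-\xi)N/p\rfloor$. The time $H_{N-1}$ dominates a sum of $N-2$ independent geometric variables with parameter $p$. So $P(H_{N-1}<m)\to0$ as $N\to\infty$, uniformly in $q$.

The event $\{T^1(n)<m\le H_{N-1}\}$ has the same probability in both instances. In the second instance, (7) bounds it by $n^\xi/(n-m)$, which tends to $0$ uniformly in $n\ge N^c$. Outside these two events $T''\ge m$. Hence $ET''\ge(1-o(1))m$.

Add the two bounds. Choose $\xi$ and $p-\epsilon$ small in terms of $\eta$, then $\Delta$ small, then $N$ large, and finally $q$ small.

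(b) Fix $p\in(\epsilon,1)$ with $p\le1.2\epsilon$. Arm 2 is constant with reward $1/2$. Arm 1 always pays $0$ and starts uniformly on $\{1,\dots,N\}$. At each step it jumps with probability $p$ to a uniformly chosen other state. Its gap exceeds $p$.

Let $k=\lfloor\sqrt N\rfloor$ and $m=\lfloor k/(2p)\rfloor$. As an alternative arm 1, take a $(p,q)$-path with $k$ states that pays $1$ in its last state and $0$ elsewhere. Label its states by a uniformly random injection into $\{1,\dots,N\}$, and let $q=1/N$. For large $N$ its gap is at least $\epsilon$ and its mean is at least $3/4$. By (7) with $\gamma=1/2$, it is played at least $m$ times with probability $1-o(1)$, uniformly in the labelling and in $n\ge N^c$.

Couple the jumps of the original arm with the upward steps of the path. If the first $k$ states of its jump sequence are distinct, they form a uniform injection, and we use them as the labels. Otherwise we draw the labels independently. The first $m$ observations of the two arms then agree unless one of the following occurs.

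- Those $k$ states contain a repetition. This has probability at most $\binom k2/(N-1)\le1/2$.
- There are at least $k-1$ jumps in $m$ steps. This has probability $o(1)$.
- The path moves down within $m$ steps. This has probability at most $mq=o(1)$.

So the original arm is played at least $m$ times with probability at least $1/2-o(1)$. Hence
$$E\,T^1(n)\ge(1/4-o(1))\sqrt N/p\ge\sqrt N/(5\epsilon)$$
for large $N$. ∎

## V. Discussion

Theorems 3 and 4(a) match in both main terms at once. For small $\Delta$, large $N$ and $n\ge N^c$, the optimal worst-case number of suboptimal plays among polynomially good policies is, to first order,
$$\frac{2-\epsilon}{2\epsilon}\cdot\frac{\ln n}{\Delta^2}+\frac N\epsilon .$$
The first term is the two-state divergence bound of [3]. The second is the cost of an unknown state space with an arbitrary start.

A reward based policy cannot escape Theorem 1 by exploring slightly more than logarithmically. In fact, no reward based policy is polynomially good. Suppose one were. Take $c$ from (7) with $\gamma=1/2$, and let $n=\lceil N^c\rceil$. On the constant instance, (7) with $\gamma=1/(2c)$ gives $E_0T^1(n)=O(\sqrt N)$. Then (2) with $m=N-1$ gives $E\,T^2(n)\ge(1-o(1))n$ on the path instance, contradicting (7).

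These results also explain the factor $N^2$ in the exploration constant of [1]. That factor is not needed for logarithmic regret. However, $\kappa_\epsilon(\beta)\ge e^{\beta/\epsilon}$ by Jensen's inequality. Any $L>L_0$ that is independent of $N$ therefore leaves a worst-case additive term of at least $\exp((1-o(1))Nb^2/(\epsilon L))$.

Our lower bounds concern a single policy that must handle every $N$ and every start. A player who knows $N$ also knows, by the proof of Lemma 3, a bound on the bias span, which is the information used in [8]. If all arms are known to start in stationarity, Lemmas 1 and 4 apply directly and the number of suboptimal plays of UCB has a bound free of $N$. Theorem 4(b) is thus the price, on stationary instances, of being protected against other starts.

## VI. An Example

Let arm 1 be a queue with room for 200 jobs, initially full. At each play it loses a job with probability $0.64$ and gains one with probability $0.04$, whenever that move is possible. It pays $1$ when empty and $0$ otherwise. This is a $(0.64,0.04)$-path with $N=201$. We may take $\epsilon=0.36$ and $L_0=41/18$, and we have $15/16\le\mu^1<0.94$. Arm 2 always pays $3/4$. Let $L=2.5$.

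Under UCB, if the first $s$ rewards of arm 1 are zero, it is played again at time $t$ only if $\sqrt{L\ln t/s}\ge3/4$. This means $t\ge e^{0.225s}$. The first 200 rewards are zero, so no reward above $3/4$ arrives before time $e^{45}>3\times10^{19}$. Until then $R(n)\ge3n/16$.

Under Loop-UCB, apply (5) with $\delta=1/16$, for which $B<5978$. After time $Z$, arm 2 is played only while its index exceeds $7/8$. So $E\,T^2(n)\le160\ln n+2+2B$, and Lemma 3 gives
$$R(n)\le31\ln n+2900\qquad\text{for all }n.$$

| Policy, with $L=2.5$ | Regret at $n=10^6$ | Regret at $n=10^{19}$ |
|---|---|---|
| UCB | at least $187{,}500$ | at least $1.8\times10^{18}$ |
| Loop-UCB | at most $3{,}400$ | at most $4{,}300$ |

The entries are proved bounds, not simulations. The condition of [1] would require knowledge of $N$ and $L>10^7$, and the logarithmic term of its bound would then exceed $2\times10^8\ln n$.

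## VII. Conclusion

We studied rested reversible Markovian bandits with bounded rewards, a known bound on the eigenvalue gap, arbitrary starts and an unknown number of states. Reward based policies with logarithmic regret pay a worst-case cost exponential in the number of states, and for $L>L_0$ UCB has the best possible base. When states are observed, averaging over closed loops reduces the cost to $N/\epsilon+O(\sqrt N)$ plays per suboptimal arm. Among polynomially good policies, this is optimal to first order.

## References

[1] C. Tekin and M. Liu, "Online algorithms for the multi-armed bandit problem with Markovian rewards," *Allerton Conference*, 2010. arXiv:1007.2238.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, vol. 6, 1985.

[3] V. Anantharam, P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Automat. Control*, vol. 32, 1987.

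[4] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," *Machine Learning*, vol. 47, 2002.

[5] C. A. León and F. Perron, "Optimal Hoeffding bounds for discrete reversible Markov chains," *Ann. Appl. Probab.*, vol. 14, 2004.

[6] J. Fan, B. Jiang and Q. Sun, "Hoeffding's lemma for general Markov chains and its applications to statistical learning," arXiv:1802.00211.

[7] V. Moulos, "A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits," arXiv:2001.01199.

[8] T. Hira, V. Boone, U. Ayesta and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448.

[9] G. Zamir, M. Zurek and Y. Chen, "Optimal variance-dependent regret bounds for infinite-horizon MDPs," arXiv:2603.23926.

[10] L. Fan and P. W. Glynn, "The fragility of optimized bandit algorithms," arXiv:2109.13595.

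[11] C. Tekin and M. Liu, "Online learning of rested and restless bandits," arXiv:1102.3508.

[12] J. Norris, Y. Peres and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822.

[13] I. Benjamini and B. Morris, "The birthday problem and Markov chain Monte Carlo," arXiv:math/0701390.

[14] D. Aldous and J. Fill, *Reversible Markov Chains and Random Walks on Graphs*, monograph, 2002.

[15] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.
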